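# Bounded-Acceleration Guidance for Aerial Defense with an Exact Time Margin Against a Constant-Speed Pursuer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender that accelerates only perpendicular to its line of sight must intercept a pursuer at a deadline. The deadline is the first instant at which the pursuer's time-to-go to an evader equals a prescribed margin, or a prescribed horizon if that comes earlier. We assume point capture, exact measurements, ideal switching, and a constant-speed pursuer and evader with known acceleration bounds. A recent planar law for attaining such a margin is singular on a collision course, and its guarantee from arbitrary initial geometries cannot hold. We prove, in every dimension $n\ge2$, that there is a threshold on the initial closing speed. Below it, no law can guarantee interception even *by* the deadline. Above it, a bounded-acceleration law intercepts exactly *at* the deadline against every pursuer maneuver. For a defender whose line-of-sight speed exceeds the speeds of the other agents, and a long enough horizon, we give an explicit law for an explicit range of margins. In head-on engagements with a straight-flying evader, this range is exact and the acceleration has the optimal order near its endpoint. The constants in the acceleration bounds are large and are not optimized.

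## I. Introduction

A valuable aerial vehicle (the evader) that cannot outrun an attacker (the pursuer) may rely on a third vehicle (the defender) for protection. The safety of such an engagement can be measured by the time the pursuer still needs to reach the evader when it is intercepted. Prescribing this time margin is difficult because the pursuer's own maneuvers move the required instant of interception.

The kinematics of three-body engagements were studied in [1]. The work in [2] derived optimal cooperative strategies for linearized dynamics and a known pursuer law, while that in [3] developed nonlinear sliding-mode strategies. The associated differential game was solved in [4], and recently in [5] for a surface target attacked from the air. Both game solutions concern agents that turn instantaneously.

In true proportional navigation, the acceleration is normal to the line of sight (LOS). Its capture region for a non-maneuvering target was found in [6]. For arbitrary bounded maneuvers and a saturated interceptor in three dimensions, the work in [7] gave sufficient conditions for a small miss distance, without controlling the impact time. Impact-time guidance on this principle was proposed in [8], and time-constrained three-agent defense was studied in [9].

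The closest work is that of Bajpai, Sinha and Kumar [10]. Their Theorem 2 asserts that a planar LOS-normal law attains a prescribed margin from any initial configuration, whatever the pursuer does. The command divides by the LOS rate, so it is unbounded near a collision course. Moreover, some initial configurations admit no successful law at all (Remark 1). It therefore remains to determine when the margin can be guaranteed, and whether bounded acceleration suffices.

This paper addresses both questions for the model of [10], with constant-speed pursuer and evader, extended to $n\ge2$ dimensions and given a finite horizon. Theorem 3 is the main result. Suppose that some law, however large its commands, guarantees a margin of *at least* $\tau$ within the horizon. Then, after an arbitrarily small increase in the initial closing speed, a *bounded* law guarantees a margin of *exactly* $\tau$, or interception at the horizon if that comes first. Thus, apart from the threshold value itself, no law can work from a larger set of initial closing speeds. To our knowledge, no earlier result guarantees an exact margin against all maneuvers with bounded LOS-normal acceleration.

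The construction rests on a nonsingular terminal law (Theorem 1), which also yields an explicit guarantee for a sufficiently fast defender (Theorem 2). Several ingredients are classical: parallel navigation [11], unit-vector sliding-mode control [12], approach along the target's velocity axis as in head pursuit [13], the averaged effect of fast oscillations [14], and control with a simulated guide [15]. The new step combines alignment and oscillation so that the defender can wait for an unknown deadline, although it cannot accelerate along the LOS.

## II. Problem Formulation

The pursuer (P), evader (E) and defender (D) move in $\mathbb R^n$, $n\ge 2$, according to $\dot x_i=\mathbf v_i$, $\dot{\mathbf v}_i=a_i$. The inputs of P and E are measurable and satisfy

$$a_i\perp\mathbf v_i,\qquad |a_i|\le\bar a_i,\qquad i\in\{\mathrm P,\mathrm E\},$$

with $\bar a_P>0$. Their speeds $v_P,v_E>0$ are thus constant, and we put $V=v_P+v_E$.

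For the defender–pursuer pair, define the range, LOS direction, closing speed and transverse relative velocity by

$$r=|x_P-x_D|,\qquad e=\frac{x_P-x_D}{r},\qquad w=-\dot r,\qquad q=r\dot e .$$

Let $\Pi$ be the orthogonal projection onto $e^\perp$. The defender's input satisfies $a_D\perp e$. For $n=2$ this is the model of [10]. A subscript $0$ on a state denotes its initial value, and $r_0>0$. The interception time $t_f$ is the first time at which $r$ reaches zero.

Let $R=|x_P-x_E|$. When $\dot R<0$, the pursuer's time-to-go is $t_{\rm go}^{\rm EP}=-R/\dot R$, as in [10]. Fix a margin $\tau>0$ and a horizon $\bar t\in(0,\infty)$. Set $G=R+\tau\dot R$, and assume $R_0>0$ and $G(0)>0$, so that the margin has not already been reached.

**Definition 1.** Let $t_\tau\in(0,\infty]$ be the first zero of $G$, which is the first time at which $t_{\rm go}^{\rm EP}=\tau$. The *deadline* is $t^*=\min\{t_\tau,\bar t\}$.

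The horizon is needed because the pursuer may never attack.

We fix an evader policy, meaning any nonanticipative map from $a_P$ to $a_E$. Every cooperative strategy of the team induces such a map. A *law* is a nonanticipative map from $a_P$ to a defender input that is locally integrable before interception. It is *bounded* if $|a_D|\le A$ for one finite $A$ and all pursuer inputs.

**Definition 2.** A law is *timely* if $t_f\le t^*$ for every pursuer input. It is *exact* if $t_f=t^*$ for every pursuer input.

**Problem.** Determine the initial states that admit a bounded exact law, and construct such a law from position and velocity measurements.

**Lemma 1.** *Before interception,*

$$\dot w=-r|\dot e|^2-a_P\cdot e,\qquad \Pi\dot q=\frac{wq}{r}+\Pi a_P-a_D. \tag{1}$$

*Under a timely law, with $W=w_0+\bar a_P\bar t$,*

$$0<w\le W\ \text{ on }[0,t_f),\qquad \int_0^{t_f}r|\dot e|^2\,dt\le W. \tag{2}$$

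*Proof.* Differentiate $\mathbf v_P-\mathbf v_D=-we+q$ and use $\dot q\cdot e=-q\cdot\dot e$. The radial and transverse components give (1).

By (1), $r$ is convex while $a_P=0$. If $w\le0$ at some time, the pursuer can fly straight from then on, and $r$ never decreases again. A timely law therefore has $w>0$. Integrating the first equation of (1) gives the other two bounds. ∎

**Remark 1.** Let P and E fly straight on a collision course, where the evader law of [10] commands $a_E=0$. Convexity gives $r(t)\ge r_0-w_0t$ for every defender input. If $w_0>0$ and $r_0/w_0>t_{\rm go}^{\rm EP}(0)-\tau$, no law attains the margin $\tau$. Hence [10, Theorem 2] needs a restriction on the initial configuration.

The deadline is not known in advance, but it has a measurable countdown.

**Lemma 2.** *Let $M=V+\tau(\bar a_P+\bar a_E)$. On $[0,t^*]$ one has $R>0$ and $\dot G\ge-M$. The function*

$$\theta(t)=\min\Big\{\bar t-t,\ \frac1M\min_{0\le s\le t}G(s)\Big\}$$

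*is nonincreasing, 1-Lipschitz, positive before $t^*$, and zero at $t^*$.*

*Proof.* The inequality $G\ge0$ gives $R\ge R_0\exp(-t/\tau)$. Since $\dot R\ge-V$ and $\ddot R\ge-(\bar a_P+\bar a_E)$, we have $\dot G\ge-M$. The running minimum of $G$ is therefore $M$-Lipschitz, and the remaining claims follow. ∎

All our laws have the form

$$a_D=A\,\mathrm{Sgn}(q-q_c). \tag{3}$$

Here $q_c\perp e$ is a command that is locally Lipschitz in time and state, $\mathrm{Sgn}\,\sigma=\sigma/|\sigma|$ for $\sigma\neq0$, and $\mathrm{Sgn}\,0$ is the unit ball of $e^\perp$. Thus $|a_D|\le A$. Solutions are those of the resulting differential inclusion. They exist locally and continue while the state stays in a compact subset of the domain [16].

**Lemma 3.** *Let $\sigma=q-q_c$ and $a_{\rm eq}=wq/r+\Pi a_P-\Pi\dot q_c$. Under (3),*

$$\frac{d}{dt}|\sigma|\le|a_{\rm eq}|-A$$

*almost everywhere on $\{\sigma\ne0\}$. In particular, $\sigma=0$ persists while $|a_{\rm eq}|\le A$.*

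*Proof.* By (1), $\Pi\dot\sigma=a_{\rm eq}-a_D$. Take the inner product with $\sigma/|\sigma|$. ∎

For the commands used below, the equations on $\sigma=0$ are locally Lipschitz in the state, so the sliding motion is unique.

**Lemma 4.** *Let $p=\mathbf v_D\cdot e$, and apply (3) with $q_c=0$. For all large $A$, $q$ vanishes at a time $t_0\le2|q_0|/A$. On $[0,t_0]$, the positions and $e,w,p$ change by $O(1/A)$, uniformly in the inputs. Afterwards $e$ and $p$ are constant and $|w-p|\le v_P$. If $q_0=0$, any $A>\bar a_P$ suffices.*

*Proof.* Suppose $q_0\neq0$. While $r\ge r_0/2$, $|w-w_0|\le v_P$ and $|q|\le2|q_0|$, the velocities, $a_{\rm eq}$, $\dot e$, $\dot w$ and $\dot p=\mathbf v_D\cdot\dot e$ are bounded independently of $A$. For large $A$, Lemma 3 shows that $|q|$ decreases at rate at least $A/2$. It then vanishes before any of the three inequalities can fail.

On $q=0$ we have $|a_{\rm eq}|\le\bar a_P$, $\dot e=0$ and $w=p-\mathbf v_P\cdot e$. ∎

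## III. Design of the Guidance Law

The defender first approaches on a course that would intercept early, and then postpones interception until the deadline. By (1), rotating the LOS in any direction reduces the closing speed. The danger is that the disturbance $a_P\cdot e$ then drives the small remaining closing speed to zero.

However, $a_P$ is normal to the pursuer's velocity. We therefore hold the LOS in a narrow cone about that velocity axis, and brake by oscillating inside the cone.

Suppose that the terminal phase starts at a time $t_1$, and let a subscript $1$ denote values at that time. Define

$$T=\frac rw,\qquad y=\frac qw,\qquad \kappa=\frac{w^2}{r},\qquad \ell=\ln\frac{r_1}{r}.$$

Let $u=\pm\mathbf v_P/v_P$, with the sign fixed so that $u\cdot e\ge0$ at $t_1$. Let $\psi$ be the angle between $u$ and $e$. Put $b=\Pi u$, so that $|b|=\sin\psi$. For a constant $N$, set

$$B=N\kappa_1,\qquad \alpha=\kappa/B,\qquad \xi=b/\alpha .$$

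Let $\rho(s)=\min\{1,\max\{0,s\}\}$ and $\mathrm{sat}\,\xi=\xi/\max\{1,|\xi|\}$. The reference $\eta$ for $T$ and the oscillation amplitude $\beta$ are given by

$$\eta=\min\Big\{\frac{T_1}{3000},\ \frac14\max\{\theta(t),\,t_1+3T_1-t\}\Big\},\qquad h=\frac T\eta,\qquad \beta=\rho(2-h).$$

The controller carries a phase $\phi$ and a unit vector $m\perp e$, which obey

$$\dot\phi=B/w,\qquad \dot m=-(m\cdot\dot e)e .$$

They are initialized so that $\phi(t_1)=0$ and $q_1=|q_1|\,m(t_1)$. The terminal command is $q_c=wy_c$, where

$$y_c=(1-\rho(\ell))\,|y_1|\,m+\tfrac12\rho(\ell)\,\mathrm{sat}\,\xi+3\beta\sin\phi\;m. \tag{4}$$

The three terms provide a continuous start, alignment and braking, respectively. None involves $a_P$ or $a_E$.

**Theorem 1.** *There is an absolute constant $N$ with the following property. Let $a_P,a_E$ be any admissible inputs, and suppose that $r_1,w_1>0$ and*

$$|q_1|\le\frac{w_1}{2},\qquad T_1\le\frac{\min\{w_1,v_P\}}{20\,\bar a_P},\qquad t^*\ge t_1+3T_1. \tag{5}$$

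*Then (3)–(4), with any $A\ge6Nw_1/T_1$, gives $r>0$ on $[t_1,t^*)$ and $r(t^*)=0$.*

*Proof.* Write a prime for $d/d\ell=T\,d/dt$, and write $\nabla z=\Pi z'$ for a vector $z$. Derivative statements hold almost everywhere. In this proof the constants in $O(\cdot)$ are absolute, and $N$ is taken sufficiently large.

By Lemma 2 and (5), $-\frac14\le\dot\eta\le0$, and $\eta$ first vanishes at $t^*$. Also, (5) gives $\bar a_P\le\kappa_1/20$.

Take any maximal solution. Let $I=[t_1,\hat t)$ be the largest subinterval of $[t_1,t^*)$ on which it satisfies $r,w>0$ and

$$|y|<4,\qquad T<2T_1,\qquad \kappa<3\times10^4\kappa_1,\qquad \bar a_P|b|<\kappa/10. \tag{6}$$

These inequalities hold at $t_1$. We shall improve each of them on $I$ and deduce that $\hat t=t^*$.

On $I$ we have $\alpha=O(1/N)$ and $|u'|\le0.1$. Put $F=|y|^2+a_P\cdot e/\kappa$. Since $a_P\perp u$, we have $|a_P\cdot e|\le\bar a_P|b|$, and hence

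$$\big|F-|y|^2\big|\le0.1. \tag{7}$$

Equation (1) reads $\dot w=-\kappa F$. Together with the definitions, this gives

$$(\ln T)'=\dot T=F-1,\qquad (\ln\alpha)'=1-2F,\qquad (\ln h)'=F-1-h\dot\eta, \tag{8}$$

$$e'=y,\qquad \nabla b=\Pi u'-y\cos\psi,\qquad \nabla m=0,\qquad \phi'=1/\alpha. \tag{9}$$

In particular, $\alpha'=O(\alpha)$. Since $\beta$ varies only when $1\le h\le2$, we also have $\beta'=O(1)$.

*Step 1: the command is tracked exactly.* By (9), $|\nabla b|\le4.1$. The vector $\mathrm{sat}\,\xi$ equals $b/\alpha$ when $|b|\le\alpha$, and $b/|b|$ otherwise. In both cases $|\nabla\,\mathrm{sat}\,\xi|\le4.1/\alpha+O(1)$. Therefore $|\nabla y_c|\le5.05/\alpha+O(1)$, and

$$|a_{\rm eq}|=\big|\kappa(y+Fy_c-\nabla y_c)+\Pi a_P\big|\le\big(5.05+O(1/N)\big)B<6B\le A .$$

At $t_1$ we have $h=3000$, so $\beta=0$ and $y=y_c$. Lemma 3 gives $y=y_c$ throughout $I$. Consequently $|y|\le3.5$, and

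$$h\ge2\quad\Longrightarrow\quad |y|\le\tfrac12,\qquad -1.1\le\dot T\le-0.65,\qquad \kappa'>0. \tag{10}$$

*Step 2: alignment precedes braking.* Consider the initial part of $I$ on which $h>2$. By (10), it lasts less than $2T_1$, so $\eta=T_1/3000$ there. On this part, $T\ge T_1/1500$ and $w\le w_1+2\bar a_PT_1\le1.1w_1$. Hence

$$\kappa_1\le\kappa\le1650\,\kappa_1,\qquad T\le T_1,\qquad \bar a_P|b|\le\kappa/20. \tag{11}$$

The state thus stays in a compact set on which $r,w>0$ and (6) holds. So this part ends inside $I$, at a time $t_2$ with $h(t_2)=2$. By (8) and (10),

$$\ell(t_2)\ge\frac{\ln1500}{1.1}>6.6 .$$

For $\ell\le1$ we have $\psi'\le|u'|+|y|\le0.6$, so $\psi<2.2$ at $\ell=1$. For $1\le\ell\le\ell(t_2)$, as long as $|b|>\alpha$, we have $y=b/(2|b|)$ and

$$\psi'\le|u'|-\frac{y\cdot b}{|b|}\le-0.4 .$$

There is therefore a time $t_a<t_2$, with $1\le\ell(t_a)\le6.5$, at which $\sin\psi\le\alpha$ and $\psi<2.2$. Since $\alpha$ is small, $\cos\psi>0$ at $t_a$.

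*Step 3: alignment persists.* For $t\ge t_a$, define

$$\zeta=\xi-3\beta\cos\phi\;m .$$

Then $|\zeta(t_a)|\le1$. As long as $|\zeta|\le6$, we have $\sin\psi\le9\alpha$. By continuity $\cos\psi$ stays positive, and so $\cos\psi=1-O(\alpha^2)$. Equations (4), (8) and (9) give

$$\alpha\nabla\xi=\Pi u'-\tfrac12\mathrm{sat}\,\xi-3\beta\sin\phi\;m+O(\alpha),$$

$$\alpha\nabla(3\beta\cos\phi\;m)=-3\beta\sin\phi\;m+O(\alpha).$$

Subtracting removes the oscillation:

$$\alpha\nabla\zeta=\Pi u'-\tfrac12\mathrm{sat}\,\xi+O(\alpha).$$

Suppose $5\le|\zeta|\le6$. Since $|\xi-\zeta|\le3$, we have $|\xi|\ge2$, and the cosine of the angle between $\xi$ and $\zeta$ is at least $4/5$. Thus

$$\alpha|\zeta|'\le0.1-0.4+O(\alpha)<0 .$$

It follows that $|\zeta|\le5$ and $|\xi|\le8$ on the rest of $I$. In particular,

$$\frac{\bar a_P|b|}{\kappa}=\frac{\bar a_P|\xi|}{B}\le\frac{8}{20N}\le\frac1{20}. \tag{12}$$

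*Step 4: $T$ follows the countdown.* We claim that

$$\tfrac12\le h\le2\qquad\text{on }[t_2,\hat t). \tag{13}$$

Wherever $T>2\eta$, (10) gives $\frac{d}{dt}(T-2\eta)\le-0.65+0.5<0$. This proves the upper bound.

Wherever $h\le1$, we have $\beta=1$. The inequality $|z_1+z_2|^2\ge\frac12|z_1|^2-|z_2|^2$ then gives

$$|y|^2\ge\tfrac92\sin^2\phi-\tfrac14=2-\tfrac94\cos2\phi .$$

Using (7)–(9) and $\dot\eta\le0$, we obtain

$$\Big(\ln h+\tfrac98\alpha\sin2\phi\Big)'\ge0.9-O(\alpha)>0 .$$

Every maximal interval on which $h<1$ starts with $h=1$. On such an interval, therefore, $\ln h\ge-O(1/N)$. This proves the lower bound.

*Step 5: conclusion.* By (13),

$$\big(\ln(r/\eta^2)\big)'=-1-2h\dot\eta\le0\qquad\text{on }[t_2,\hat t).$$

Since $r/\eta^2=\kappa h^2$, (11) and (13) give

$$r\le6600\,\kappa_1\eta^2,\qquad \kappa\le26400\,\kappa_1 \tag{14}$$

on that interval. There we also have $T\le2\eta<T_1$, $|y|\le3.5$ and (12). Every inequality in (6) thus holds with a uniform gap.

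Suppose $\hat t<t^*$. Then $T\ge\eta(\hat t)/2>0$ on $I$, so $\ell=\int dt/T$ is bounded. Hence $r$ and $w=r/T$ stay in a compact subset of $(0,\infty)$. The solution extends beyond $\hat t$ with (6) still valid, which is a contradiction.

Therefore $\hat t=t^*$, and $r>0$ before $t^*$. Finally, (14) and $\eta(t^*)=0$ give $r(t^*)=0$. ∎

**Remark 2.** The estimates above call for $N$ of the order of $10^8$. The law establishes feasibility and scaling, and is not a tuned design. The range may also become extremely small well before the deadline. With a positive lethal radius, interception would occur before $t^*$, so the guaranteed margin would be at least $\tau$ rather than exactly $\tau$.

We next reach (5) by parallel navigation. Define

$$\Phi=(x_D-x_E)\cdot e+r\,\frac{p-v_E}{p+v_P},\qquad \tau^*=\frac{\Phi(0)}{V}. \tag{15}$$

**Theorem 2.** *Suppose that*

$$p_0>\max\{v_P,v_E\},\qquad \bar t>\frac{r_0}{p_0-v_P},\qquad 0<\tau<\tau^*. \tag{16}$$

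*Set*

$$T_1=\min\Big\{\frac{\tau^*-\tau}{4},\ \frac14\Big(\bar t-\frac{r_0}{p_0-v_P}\Big),\ \frac{\min\{p_0-v_P,\,v_P\}}{40\,\bar a_P},\ \frac{r_0}{2(p_0+v_P)}\Big\}.$$

*Apply (3) with $q_c=0$ until $r/w=T_1$, and with the command (4) afterwards. There is a constant $K$, independent of $\tau$, such that every $A\ge K/T_1$ gives $t_f=t^*$ for all admissible $a_P$ and $a_E$. If $q_0=0$, one may take $K=6N(p_0+v_P)$.*

*Proof.* The number $T_1$ is bounded above independently of $\tau$. For large $K$, Lemma 4 therefore applies, with $t_0$ and all changes on $[0,t_0]$ of size $O(T_1/K)$. Note also that $r_0/w_0\ge2T_1$.

We may thus choose $K$ so that $r/w>T_1$ and $\Phi\ge V(\tau+3T_1)$ on $[0,t_0]$, and so that $p=p(t_0)$ satisfies

$$p>v_E,\qquad |p-p_0|\le\frac{p_0-v_P}{2},\qquad t_0+\frac{r(t_0)}{p-v_P}\le\bar t-3T_1 .$$

If $q_0=0$, all of this holds with $t_0=0$.

After $t_0$, we have $q=0$ and $p-v_P\le w\le p+v_P$. The switch therefore occurs at a time $t_1\le\bar t-3T_1$, and the first two conditions of (5) hold there. On $[t_0,t_1]$,

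$$\dot\Phi\ge p-v_E-(p+v_P)\frac{p-v_E}{p+v_P}=0 .$$

Throughout $[0,t_1]$, it follows that

$$R\ge(x_P-x_E)\cdot e=(x_D-x_E)\cdot e+r\ge\Phi\ge V(\tau+3T_1).$$

Now $|\dot R|\le V$, and $G=0$ requires $R\le V\tau$. Hence $t_\tau\ge t_1+3T_1$, which completes (5). Since $w_1\le2(p_0+v_P)$, Theorem 1 applies for large $K$. If $q_0=0$, then $w_1\le p_0+v_P$, which gives the stated value of $K$. ∎

**Remark 3.** Conditions (16) do not involve $\bar a_P$ or $\bar a_E$, and they allow any initial LOS rate, including zero. If the evader is removed and $\theta=\bar t-t$, the same proof gives a bounded impact-time law. For $p_0>v_P$, it attains any prescribed impact time $\bar t>r_0/(p_0-v_P)$ against every admissible maneuver.

Conditions (16) are sufficient. The main result shows that the terminal law can be reached from essentially every state that admits any defense.

**Theorem 3.** *Fix $\tau$, $\bar t$, the evader policy, and all initial data except the LOS component of the defender's velocity, which we parametrize by $w_0$. Let $w^*$ be the infimum of the values of $w_0$ that admit a timely law, bounded or not. Then*

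$$\frac{r_0}{\bar t}\le w^*\le2v_P+\frac{r_0}{\theta(0)} .$$

*For every $w_0>w^*$ there is a bounded exact law that uses only current and past positions and velocities. For $w_0<w^*$ no law is exact, or even timely.*

*Proof.* The last assertion follows from the definition of $w^*$. A straight-flying pursuer gives $r\ge r_0-w_0t$, and hence the lower bound. If $w_0>2v_P+r_0/\theta(0)$, then $p_0-v_P>r_0/\theta(0)$. For large $A$, the law of Lemma 4 then intercepts before time $\theta(0)$, and $\theta(0)\le t^*$ by Lemma 2. This gives the upper bound.

Now let $w_0>w^*$. Choose a timely law for an initial closing speed $w_0-\varepsilon$, with $\varepsilon>0$. The defender simulates a *guide* that follows this law against the observed pursuer. This is possible because the pursuer's past velocity determines its past input. Tildes denote the guide's variables, and $W$ denotes its constant in (2).

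The guide's commands may be unbounded, so we follow a smoothed version of its LOS. All constants below are independent of the pursuer's input.

*Step 1: smoothing.* Let $J=(q_0e_0^\top-e_0q_0^\top)/r_0$. For $t<0$, set $\tilde r=r_0$ and $\tilde e(t)=\exp(tJ)e_0$. For small $\delta>0$, let $k\ge0$ be a smooth kernel of unit mass, supported in $[0,\delta]$ and symmetric about $\delta/2$. Define

$$f(t)=\exp(\delta J/2)\int_0^\delta k(s)\,\tilde e(t-s)\,ds,\qquad e_c=\frac{f}{|f|}.$$

By the symmetry of $k$, $f(t)$ is a positive constant multiple of $\exp(tJ)e_0$ for $t\le0$. Thus $e_c(0)=e_0$ and $r_0\dot e_c(0)=q_0$.

Consider the motion with $e=e_c$, whose range is determined by the first equation of (1). Let $[0,\hat t)\subset[0,\tilde t_f)$ be the maximal interval on which

$$f\ne0,\qquad r>0,\qquad w>\tilde w+\varepsilon/2 .$$

On this interval $\tilde r-r\ge\varepsilon t/2$ and $\tilde r\ge r_0-Wt$. Therefore

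$$\tilde r\ge c:=\frac{\varepsilon r_0}{\varepsilon+2W}. \tag{17}$$

*Step 2: smoothing costs little closing speed.* By (2), (17) and the Cauchy–Schwarz inequality, $|\tilde e(t)-\tilde e(t-s)|=O(\sqrt\delta)$ for $0\le s\le\delta$. Hence

$$|f|=1-O(\sqrt\delta),\qquad |e_c-\tilde e|=O(\sqrt\delta).$$

Since $\tilde r$ is nonincreasing, $r(t)\le\tilde r(t-s)$ for $s\ge0$. Jensen's inequality and $|\dot e_c|\le|\dot f|/|f|$ give

$$r(t)|\dot e_c(t)|^2\le\frac1{|f(t)|^2}\int_0^\delta k(s)\,\tilde r(t-s)\,|\dot{\tilde e}(t-s)|^2\,ds .$$

Integrating, and using (2) once more, we obtain

$$\int_0^tr|\dot e_c|^2\le\int_0^t\tilde r|\dot{\tilde e}|^2+O(\sqrt\delta).$$

Subtracting the closing-speed equations (1) of the two motions now yields $w-\tilde w\ge\varepsilon-O(\sqrt\delta)$.

Fix $\delta$ so small that $w-\tilde w\ge3\varepsilon/4$ and $|f|\ge1/2$. By (2) and (17),

$$t^*\ge\tilde t_f\ge\hat t+c/W. \tag{18}$$

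The interval can therefore end only because $r(\hat t)=0$.

*Step 3: realization and switching.* With $\delta$ fixed, $|\dot e_c|$ and $|\ddot e_c|$ are uniformly bounded, because derivatives of $f$ can be placed on the kernel. Let $C>0$ bound $|\dot e_c|$. We also have $r\le r_0$ and $\varepsilon/2\le w\le W+\varepsilon$.

Use (3) with $q_c=r\Pi\dot e_c$. The preceding bounds give a uniform bound on $a_{\rm eq}$ along the motion above. For $A$ larger than this bound, Lemma 3 and continuity keep $q=q_c$. The LOS then satisfies $\dot e=\Pi\dot e_c$, whose unique solution is $e=e_c$. So (3) realizes this motion.

Choose $T_1>0$ smaller than each of

$$\frac{r_0}{w_0},\qquad \frac1{2C},\qquad \frac{\min\{\varepsilon/2,\,v_P\}}{20\,\bar a_P},\qquad \frac{c}{3W}.$$

Since $r/w\to0$ as $t\uparrow\hat t$, there is a first time $t_1<\hat t$ at which $r/w=T_1$. At that time $|q_1|/w_1=T_1|\dot e_c|\le\frac12$, and (18) gives $t^*\ge t_1+3T_1$. Thus (5) holds. Switch to (4), with $A\ge6N(W+\varepsilon)/T_1$. Theorem 1 gives $t_f=t^*$. ∎

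By (13) and (14), the terminal law arrives with zero closing speed. In general, no exact law can avoid this.

**Theorem 4.** *Let the evader fly straight, and consider any exact law, bounded or not. Take a pursuer input that vanishes on an interval ending at $t_\tau\le\bar t$. If $\mathbf v_P$ is not parallel to $x_P-x_E$ at $t_\tau$, then $w(t)\to0$ as $t\uparrow t_\tau$.*

*Proof.* By Lemma 1, $w>0$ and $w-\bar a_Pt$ is nonincreasing. So $w$ has a limit $w_f\ge0$, and $r(t_\tau-s)=w_fs+o(s)$.

By hypothesis, there is a unit vector $\nu\perp\mathbf v_P(t_\tau)$ such that $\nu\cdot(x_P-x_E)/R=-\gamma<0$ at $t_\tau$. Modify the input from time $t_\tau-s$ onward into a circular turn whose initial acceleration is $\bar a_P\nu$.

For $\lambda\in(0,1)$, the original value of $G$ at $t_\tau-\lambda s$ is at most $M\lambda s$, by Lemma 2. The modified value is therefore at most

$$M\lambda s-\tau\bar a_P\gamma(1-\lambda)s+O(s^2).$$

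Fix $\lambda$ so small that this is negative for all small $s$. The law must then intercept the modified pursuer within time $(1-\lambda)s$ of the start of the turn. Since $\ddot r\ge-\bar a_P$, this requires

$$r(t_\tau-s)\le(1-\lambda)s\,w(t_\tau-s)+\tfrac12\bar a_Ps^2 .$$

By nonanticipativity, the values at $t_\tau-s$ are those of the original motion. Dividing by $s$ and letting $s\to0$ gives $w_f\le(1-\lambda)w_f$. Hence $w_f=0$. ∎

## IV. Engagement Examples

Both examples are analytical; no simulations are reported.

### A. Head-On Engagement

Let E, D and P lie on a line in this order. Initially, E and D fly along $e_0$ and P flies along $-e_0$. The evader keeps flying straight. Assume

$$p_0>\max\{v_P,v_E\},\qquad \bar t>\max\Big\{\frac{r_0}{p_0-v_P},\frac{R_0}{V}\Big\},\qquad 0<\tau<\frac{R_0}{V}.$$

Here $w_0=p_0+v_P$. With $t_c=r_0/w_0$, formula (15) becomes $\tau^*=R_0/V-t_c$.

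**Corollary 1.** *In this engagement, a bounded exact law exists if and only if $\tau<\tau^*$. For all sufficiently small $\Delta=\tau^*-\tau>0$, the infimum $A_{\min}$ of the acceleration bounds of exact laws satisfies*

$$\frac{w_0}{2\Delta}\le A_{\min}\le\frac{24Nw_0}{\Delta}.$$

*Proof.* Existence and the upper bound follow from Theorem 2, since $q_0=0$ and $T_1=\Delta/4$ for small $\Delta$.

A straight-flying pursuer has deadline $t_c+\Delta$ and cannot be intercepted before $t_c$. This excludes $\Delta<0$.

Let $\Delta\ge0$, and consider an exact law with bound $A$. Let the pursuer turn at full rate for a short time $\epsilon$ and then fly straight. The unperturbed $G$ has a simple zero, so the new deadline $t_\epsilon$ tends to $t_c+\Delta<\bar t$ as $\epsilon\to0$.

At $t_\epsilon$, the vectors $\mathbf v_P$ and $x_P-x_E$ have nonzero lateral components of the same sign, and $e_0$-components of opposite signs. They are not parallel, so Theorem 4 applies.

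Because the accelerations are bounded, the relative velocity has a limit at $t_\epsilon$. Its norm is $\lim_{s\to0}r(t_\epsilon-s)/s=0$. Consequently

$$r(t_\epsilon-s)\le\tfrac12As^2\qquad\text{for }0<s<t_\epsilon-\epsilon .$$

On the other hand, (1) gives $r(t)\ge r_0-(w_0+\bar a_P\epsilon)t$. Combining these bounds and letting $\epsilon\to0$ yields

$$w_0(s-\Delta)\le\tfrac12As^2\qquad\text{for }0<s<t_c+\Delta .$$

If $\Delta=0$, this fails for small $s$. If $0<\Delta<t_c$, the choice $s=2\Delta$ gives $A\ge w_0/(2\Delta)$. ∎

### B. Offset Engagement

Take the positions and speeds of the first scenario in [10]. The pursuer is 15 km from the evader, and the defender is 1 km from the evader in a perpendicular direction. The speeds of E, P and D are 100, 375 and 400 m/s. Unlike in [10], launch the defender along its LOS.

Then $p_0=400$ m/s, $r_0=\sqrt{226}$ km and $(x_D-x_E)\cdot e_0=-1/\sqrt{226}$ km. Formula (15) gives $\tau^*\approx12.1$ s. For any horizon $\bar t\ge602$ s, Theorem 2 provides a bounded exact law for the 5 s margin used in [10]. The law works against every 40 g pursuer maneuver and every 5 g evader maneuver. The long horizon accounts for a pursuer that turns and flees.

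## V. Conclusions

We studied point capture of a constant-speed pursuer over a finite horizon, by a defender with LOS-normal acceleration, exact measurements and ideal switching. Bounded interception exactly at the deadline has the same closing-speed threshold as unrestricted interception by the deadline, in every dimension $n\ge2$. For a sufficiently fast defender and a long enough horizon, an explicit nonsingular law covers an explicit range of margins without measuring either vehicle's acceleration. In head-on engagements with a straight-flying evader, that range is exact and the required acceleration grows like $(\tau^*-\tau)^{-1}$.

The value of the threshold in a general geometry, and the behavior exactly at the threshold, remain open. So does the reduction of the constants to practical size.
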